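# The price of choosing Huber's constant in kernel *M*-estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Jones (1990) showed that cross-validation over the bandwidth and Huber's constant gives a loss asymptotic to the smallest available, which is of order $n^{-4/5}$. We determine, up to factors $n^{o(1)}$, how small the difference, or regret, can be made. The errors have a regular symmetric density with all moments finite, and the regression function ranges over a small ball in $C^\nu$ around a curve with nonzero asymptotic bias. The regret of cross-validation is at most $n^{-9/10}$. When two Huber constants tie for the least asymptotic variance, this order is exact, and for $2\le\nu<9/2$ the minimax expected regret over all selectors is $n^{-1/10-2\nu/(2\nu+1)}$. The order $n^{-1}$, familiar from bandwidth choice, is attainable for all error laws in our class if and only if $\nu\ge9/2$. We construct a law under which all Huber estimators, from the median to the mean, are tied.

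## 1. Introduction and summary

Let $Y_i=m(x_i)+\varepsilon_i$, $1\le i\le n$, where the $x_i$ have density $g$ on $[0,1]$, the $\varepsilon_i$ have a symmetric density $f$, and all these variables are independent. Put $\psi_c(u)=\max\{-c,\min(u,c)\}$ for $0<c\le\infty$, and $\psi_0=\operatorname{sgn}$. The kernel *M*-estimate $\hat m(x)=\hat m_{h,c}(x)$ is the point $\theta$ at which
$$\sum_jK\{(x-x_j)/h\}\,\psi_c(Y_j-\theta)$$
changes sign. We take the midpoint if there is an interval of zeros, and $0$ if all weights vanish.

Write $\sum'$ for summation over the $x_i$ in a fixed compact interval $I\subset(0,1)$. Fix $0<\eta<1/5$ and let $\mathscr H=[n^{-1+\eta},n^{-\eta}]$. The loss and the regret are
$$S(h,c)=n^{-1}{\sum}'\{\hat m(x_i)-m(x_i)\}^2,\qquad R(h,c)=S(h,c)-\inf_{\mathscr H\times[0,\infty]}S .$$

Building on Härdle and Gasser (1984), Hall and Jones (1990) proved that the cross-validated pair has $R=o(n^{-4/5})$ almost surely. They also noticed in simulations that their criterion varies little with $c$. Leung (2005) obtained first-order results for robust cross-validation of $h$. Chichignoud and Lederer (2014) selected the contrast and the bandwidth, with pointwise risk bounds up to constants. None of these papers determines the order of $R$.

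For linear smoothers the order is classical. Cross-validation of $h$ has regret of order $n^{-1}$ [Härdle, Hall and Marron (1988)], and additional smoothness of the curve does not reduce this order; see Hall and Johnstone (1992) and, for densities, Hall and Marron (1991). For ordered linear smoothers and arbitrary curves, Kneip (1994) gave a bound corresponding to $n^{-9/10}$ here. Bellec and Yang (2019) reached $n^{-1}$, relative to the least risk, by taking convex combinations.

We show that the second parameter changes the answer. Suppose that the asymptotic variance is least at two values of $c$, and that $m$ has $\nu$ derivatives. Under the conditions of Section 2,
$$\inf_{\text{selectors}}\ \sup_m\ ER=n^{-\frac1{10}-\frac{2\nu}{2\nu+1}+o(1)},\qquad 2\le\nu<\tfrac92, \tag{1.1}$$
whereas cross-validation has expected regret $n^{-9/10+o(1)}$ whatever the value of $\nu$. Thus the method of Hall and Jones has the best possible exponent under their assumption of two derivatives, and under no stronger one.

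It is known from aggregation theory that ties slow down selection rules [Juditsky, Rigollet and Tsybakov (2008)]. The dependence on $\nu$ in (1.1) has a further cause, which we first describe informally. The tie is broken by random fluctuations of $S$, of size $n^{-9/10}$. All but a fraction $\delta=n^{2/5-\nu/(2\nu+1)}$ of these fluctuations can be estimated. The best selector therefore errs with probability about $\delta$, and then loses about $n^{-9/10}\delta$.

Section 2 describes $S$ near its minimum. Section 3 gives the bounds on regret, and Section 4 constructs error laws with ties. Proofs are in Sections 5 and 6.

## 2. Squared error near its minimum

The following conditions are assumed throughout.

**(C1)** $K$ is a symmetric Lipschitz probability density vanishing outside $[-1,1]$. The density $g$ is positive and has two continuous derivatives on $[0,1]$.

**(C2)** $f$ is symmetric and bounded, is positive and Lipschitz near $0$, and has all moments finite.

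**(C3)** $m$ lies in the Hölder ball $\mathscr M_\nu=\{m:\|m-m_0\|_{C^\nu}\le\kappa\}$, where $\nu\ge2$, $m_0\in C^\nu[0,1]$, and $\gamma=m_0''+2m_0'g'/g$ is not identically zero on $I$. The radius $\kappa>0$ is any fixed number below a threshold depending on $m_0,g,K,I$.

Let $G(c)=P(|\varepsilon|\le c)$, and define
$$\xi_c=\psi_c/G(c),\qquad \xi_0=\operatorname{sgn}/\{2f(0)\},\qquad \beta(c)=E\xi_c(\varepsilon)^2,\qquad\beta_*=\min_{[0,\infty]}\beta .$$
Thus $\beta$ is the asymptotic variance of Huber's estimator. We call $f$ **tied** if $\beta(c_1)=\beta(c_2)=\beta_*$ for some $0\le c_1<c_2\le\infty$, and if also $f$ is positive and locally absolutely continuous, with score $\ell=-f'/f$ satisfying $|\ell(u)|\le C(1+|u|)$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. We write $Z\prec a$, or $Z=O_\prec(a)$, if $|Z|\le n^\alpha a$ w.o.p. for every $\alpha>0$. Such bounds are meant simultaneously in $i,h,c$, with constants uniform in $m\in\mathscr M_\nu$.

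Call the design *regular* if, in every subinterval of $[0,1]$ of length $y\ge n^{-1+\eta}$, the number of design points is within $(ny)^{1/2}\log n$ of its mean. By Bernstein's inequality this holds w.o.p. The statements of this section are conditional on the design and uniform over regular designs.

Identify a function with its vector of values at the design points, and put $\langle u,v\rangle=n^{-1}\sum'u_iv_i$, with norm $\|\cdot\|$. Let $W=W_h$ have entries $w_{ij}\propto K\{(x_i-x_j)/h\}$, with unit row sums when $x_i\in I$ and zero rows otherwise. Define
$$N=nh,\qquad r=N^{-1/2}+h^2,\qquad\lambda=N^{-1/4}+h,$$
$$b_h(x)=g(x)^{-1}\int K(z)\{m(x+hz)-m(x)\}g(x+hz)\,dz,$$
$$e_{h,c}=b_h+W\xi_c(\varepsilon),\qquad M(h,c)=\int_Ib_h^2g+N^{-1}\beta(c)\,|I|\int K^2 .$$

Both $b_h$ and $\partial_hb_h$ vanish at $h=0$, and $\partial_h^2b_h=\gamma\int z^2K+O(\kappa)+o(1)$ as $h\to0$. For small $\kappa$, therefore, $\int_Ib_h^2g$ is of exact order $h^4$, and its second derivative is of exact order $h^2$. Hence $M\asymp r^2$, and $M_*(h)=\min_cM(h,c)$ has a minimiser $h_0\asymp n^{-1/5}$.

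Call $h$ *central* if $h\asymp n^{-1/5}$. For central $h$ we have $r\asymp n^{-2/5}$, $\lambda\asymp n^{-1/5}$ and
$$M_*(h)-M_*(h_0)\asymp n^{-4/5}(h/h_0-1)^2. \tag{2.1}$$
Finally, put $X(c)=n^{9/10}\|e_{h_0,c}\|^2$.

**THEOREM 2.1.** *On $\mathscr H\times[0,\infty]$,*
$$S(h,c)=\|e_{h,c}\|^2+O_\prec(r^2\lambda)=M(h,c)+O_\prec(r^2\lambda^{1/2}). \tag{2.2}$$
*Moreover, $\inf S=n^{-9/10}\min X+O_\prec(n^{-1})$.*

The next theorem measures how much can be gained by reacting to a small perturbation of $X$. For an odd function $\phi$, put $v(c)=E\{\xi_c(\varepsilon)\phi(\varepsilon)\}$ and
$$D(\delta)=2\min X-\min(X+\delta v)-\min(X-\delta v)\ge0 .$$

**THEOREM 2.2.** *Let $\alpha>0$, and let $n$ be sufficiently large.*

(i) *If $E\phi(\varepsilon)^2\le C$ and $|\phi|\le Cn^{1/10}$, then $ED(\delta)\le n^\alpha(\delta^2+n^{-1/10})$ for all $\delta>0$.*

(ii) *If $f$ is tied, and $\phi$ is fixed and bounded with $v(c_1)\ne v(c_2)$, then $ED(\delta)\ge n^{-\alpha}\delta^2-n^{-1/10+\alpha}$ for $0<\delta\le1$.*

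## 3. Cross-validation and other selectors

A *selector* is a measurable function of the data with values in $\mathscr H\times[0,\infty]$. Minimisers may be approximate, to within $n^{-1}$. Probabilities in this section are unconditional.

Let $\hat m_i$ be the estimate computed without $(x_i,Y_i)$. Let $(\hat h,\hat c)$ minimise the criterion (3.1) of Hall and Jones,
$$\mathrm{CV}(h,c)=n^{-1}{\sum}'\{Y_i-\hat m_i(x_i)\}^2,$$
over $\mathscr R=\{(h,c):h\in\mathscr H,\ \max(n^{-1/5},N^{-1/2})\le c\le\infty\}$. This contains their range $c\ge n^{-\eta'}$ when $\eta'\le\eta/2$.

**THEOREM 3.1.** *We have $R(\hat h,\hat c)\prec n^{-9/10}$. In particular, for every $\alpha>0$,*
$$S(\hat h,\hat c)/\inf S=1+O(n^{-1/10+\alpha})\quad a.s.$$
*If $f$ is tied, then $\liminf_n\inf_{m\in\mathscr M_\nu}P\{R(\hat h,\hat c)\ge n^{-9/10}\}>0$.*

Our main result applies to all selectors, including those that know $f$, $g$ and $\mathscr M_\nu$.

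**THEOREM 3.2.** *If $f$ is tied and $2\le\nu<9/2$, then for every $\alpha>0$ and all large $n$,*
$$\inf_{(\check h,\check c)}\ \sup_{m\in\mathscr M_\nu}ER(\check h,\check c)\ge n^{-\frac1{10}-\frac{2\nu}{2\nu+1}-\alpha}.$$

To attain this bound we keep $\hat h$ and choose $c$ again, by comparison with a pilot estimate. Pilots were used for bandwidth choice by Hall and Johnstone (1992) and by Hall, Marron and Park (1992).

Cut $I$ into $J=\lceil n^{1/(2\nu+1)}\rceil$ equal cells. Let $\mathsf PY$ be the least squares fit of a polynomial of degree $\lfloor\nu\rfloor$ on each cell, and let $\tilde\varepsilon=Y-\mathsf PY$. With $\bar c=\max(c,n^{-1/5})$, put
$$\hat\Gamma(c)=\frac{\sum'\tilde\varepsilon_i\psi_{\bar c}(\tilde\varepsilon_i)}{1\vee\sum'1(|\tilde\varepsilon_i|\le\bar c)},\qquad 
\tilde S(h,c)=\|\hat m_{h,c}-\mathsf PY\|^2+2n^{-1}\operatorname{tr}(\mathsf PW_h)\hat\Gamma(c).$$
Let $\tilde c$ minimise $\tilde S(\hat h,\cdot)$ over $[0,\infty]$. This rule uses $\nu$, but not $f$, $g$ or $m_0$.

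**THEOREM 3.3.** *For every $\nu\ge2$ and $\alpha>0$, whether or not $f$ is tied,*
$$\sup_{m\in\mathscr M_\nu}ER(\hat h,\tilde c)=O\big(n^{-\frac1{10}-\frac{2\nu}{2\nu+1}+\alpha}+n^{-1+\alpha}\big).$$

Theorems 3.2 and 3.3 give (1.1). With Section 4, they show that expected regret $n^{-1+o(1)}$ is attainable over $\mathscr M_\nu$ for every $f$ satisfying (C2) if and only if $\nu\ge9/2$. We do not identify the factors $n^{o(1)}$, and we claim no lower bound for $\nu\ge9/2$.

## 4. Examples

*A law for which $\beta$ is constant.* Define $G:[0,\infty)\to[0,1)$ by
$$-G(c)-\log\{1-G(c)\}=c^2/2,$$
and let
$$f(u)=\tfrac12G'(|u|)=\frac{|u|}{2G(|u|)}\exp\{-G(|u|)-u^2/2\}.$$
Near zero, $c=G\,(1+2G/3+\cdots)^{1/2}$, so $G$ is analytic there with $G'(0)=1$. Hence $f$ satisfies (C2) and $|\ell(u)|\le C(1+|u|)$.

Differentiating the definition gives $GG'=c(1-G)$. Therefore
$$\frac d{dc}E\psi_c(\varepsilon)^2=2c\{1-G(c)\}=\frac d{dc}G(c)^2,$$
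and **$\beta(c)=1$ for all $0\le c\le\infty$**. For this law the valley observed by Hall and Jones is, to first order, exactly level.

*A mixture of two normals.* Consider $(1-a\sigma)N(0,1)+a\sigma N(0,\sigma^2)$ with $0\le a\le1$. As $\sigma\to0$, uniformly in $a$, we have $\beta(0)\to\pi/\{2(1+a)^2\}$, while on $[1,\infty]$ the function $\beta$ tends uniformly to its standard normal version. That version equals $1$ at $\infty$ and exceeds $1$ elsewhere.

Fix a small $\sigma$. The continuous function $a\mapsto\min_{[0,1]}\beta-\min_{[1,\infty]}\beta$ is positive at $a=0$ and negative at $a=1$. At a zero, the common minimum is at most $\beta(\infty)\le1<\beta(1)$. It is thus attained on both sides of $c=1$, and the mixture is tied.

## 5. Proofs for Section 2

In this section and the next we condition on a regular design, and the lemmas follow the main arguments. The exponent $\alpha>0$ is arbitrarily small, and $|\cdot|_p$ is the $L^p$ norm. The variables that we bound have moments growing at most polynomially in $n$. Hence $Z\prec a$ implies $|Z|_p=O(n^\alpha a)$ when $a\ge n^{-C}$, and exceptional events, including irregular designs, can be ignored in expectations.

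If $q$ has total variation $\mathrm{TV}(q)$ and vanishes outside an interval of length $y\ge n^{-1+\eta}$, integration by parts gives
$$\sum_jq(x_j)=n\int qg+O\{\mathrm{TV}(q)(ny)^{1/2}\log n\}. \tag{5.1}$$
In particular $w_{ij}\le C/N$, and $W$ has bounded column sums. Note also that $r\ge n^{-2/5}$, $n^{-1/5}\le\lambda\le2n^{-\eta/4}$, $r\le\lambda$ and $n^{-1/2}\le r\lambda^{1/2}$.

Three standard bounds are used repeatedly.

**(A)** A sum of at most $n$ independent centred terms, each $\prec a$, with total variance at most $s^2$, is $\prec s+a$. This follows from Rosenthal's inequality.

**(B)** Suppose $V_i\prec a$, and $V_i$ depends only on errors with $|x_j-x_i|\le Cy$, where $y\ge n^{-1+\eta}$. Then $n^{-1}\sum'(V_i-EV_i)\prec y^{1/2}a$. Indeed, cells of length $y$ each contribute $O_\prec(ya)$, and they split into boundedly many independent families, to which (A) applies.

**(C)** Suppose $A_i$ is a constant plus a sum of centred functions of single errors $\varepsilon_j$, $j\ne i$. Then $|\sum_{i\in F}\varepsilon_iA_i|_p\le C_p(\#F)^{1/2}\max_i|A_i|_p$ for $p\ge2$ and any index set $F$. To see this, write the double sum as four times its average over random bipartitions, with $i$ in the first part and $j$ in the second. Condition on the second part, and use the Marcinkiewicz–Zygmund and Jensen inequalities.

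These bounds become simultaneous in the parameters by a lattice argument, as in Hall and Jones (1990). For $n^{-1}\le c\le n$, weighted sums of $\xi_c$ and its translates are Lipschitz in $h$, $c$ and the translation, with constants $\prec n^C$. A union bound over a polynomial grid then suffices. For $c>n$, w.o.p. $\xi_c$ and $\xi_n$ agree at all relevant arguments, up to a factor $1+O(n^{-A})$ for every $A$. For $c<n^{-1}$, the difference $\xi_c-\xi_{1/n}$ is bounded, and is $O(n^{-1})$ outside $[-n^{-1},n^{-1}]$. Every interval of length $2/n$ contains $O_\prec(1)$ of the $Y_j$ and of the $\varepsilon_j$. Replacing $c$ by $n^{-1}$ thus changes each local average by $O_\prec(N^{-1})$, which our remainders absorb.

Put $\Delta_{ij}=m(x_j)-m(x_i)$, $\zeta_c(u)=E\xi_c(\varepsilon+u)$, and
$$U(h,c)=n^{-1}{\sum}'\varepsilon_i\Big\{b_h(x_i)+\sum_{j\ne i}w_{ij}\xi_c(\varepsilon_j)\Big\},\qquad X'(c)=2n^{9/10}U(h_0,c).$$

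**PROOF OF THEOREM 2.1.** By Lemma 5.2, $S=\|e\|^2+2\langle e,e'\rangle+O_\prec(r^2\lambda)$. By Lemma 5.1(iii), $E\langle e,e'\rangle=O(h/N)$. By (B), $\langle e,e'\rangle$ differs from its mean by $O_\prec(h^{1/2}r^2\lambda^{1/2})$. Both quantities are $O_\prec(r^2\lambda)$, which proves the first equality in (2.2).

Next, $E\|e\|^2=\|b_h\|^2+\beta(c)n^{-1}\sum'_i\sum_jw_{ij}^2$. Since $b_h=O(h^2)$ and $\partial_xb_h=O(h)$, (5.1) gives
$$E\|e\|^2=M+O_\prec(r^2\lambda). \tag{5.2}$$
By (B), $\|e\|^2-E\|e\|^2\prec h^{1/2}r^2$. This completes (2.2). The last assertion is Lemma 5.3 with $V=0$. □

**PROOF OF THEOREM 2.2.** We show that adding $tv$ to $X$ changes its law only mildly, and then average over $t$. The first step is in the spirit of Chatterjee (2019). The second is related to the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). Since $|v|\le C$, we have $D(\delta)\le C\delta$, so we may assume $\delta\le1$.

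Take $h=h_0$, and let $B_0=2n^{2/5}\langle b_h,W\gamma\rangle$. The expansion of $b_h$ shows that $B_0\asymp1$. For $t$ in a fixed bounded set, put $p_j=tn^{-1/2}\gamma(x_j)/B_0$, and let $\varepsilon_j^t$ have density $f(1+p_j\phi)$. Couple it with $\varepsilon_j$, independently in $j$, so that the absolute values agree and the signs differ with probability $|p_j\phi(\varepsilon_j)|/2$ given $|\varepsilon_j|$.

Then $\xi_c(\varepsilon_j^t)-\xi_c(\varepsilon_j)$ has mean $p_jv(c)$ and second moment $O(n^{-1/2})$. Marking the perturbed quantities by $t$, we get from (A)
$$e^t=e+v(c)Wp+O_\prec(n^{-13/20}).$$
Now $\|Wp\|^2=O(n^{-1})$, and $\langle W\xi_c(\varepsilon),Wp\rangle\prec n^{-1}$ by (B). Hence
$$X^t=X+tv+O_\prec(n^{-1/10}). \tag{5.3}$$

The likelihood ratio $\Lambda=\prod_j\{1+p_j\phi(\varepsilon_j)\}$ satisfies $E\Lambda^k\le\exp(C_k\sum p_j^2)=O(1)$ for every real $k$. So $n^{-\alpha}\le\Lambda\le n^\alpha$ w.o.p. under both laws. Let $D(\delta,t)$ be $D(\delta)$ with $X+tv$ in place of $X$. As a functional of $X$, $D(\delta)$ is nonnegative, bounded, and Lipschitz in the supremum norm. By (5.3), for every $\alpha>0$ and large $n$,
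$$ED(\delta,t)\le n^\alpha\{ED(\delta)+n^{-1/10}\},\qquad ED(\delta)\le n^\alpha\{ED(\delta,t)+n^{-1/10}\}. \tag{5.4}$$

The function $\Phi(t)=\min(X+tv)$ is concave with bounded slope. Thus $\mu=-\Phi''$ is a positive measure of mass at most $C$, and
$$D(\delta,t)=\int(\delta-|t-y|)_+\,\mu(dy).$$
It follows that $\int_0^1D(\delta,t)\,dt\le C\delta^2$. The second inequality in (5.4) now gives (i).

For (ii), note that $EX(c)$ is an increasing affine function of $\beta(c)$, so it is least at $c_1$ and $c_2$. Write $\operatorname{osc}$ for supremum minus infimum over $c$. Evaluating the two perturbed minima at $c_1$ and $c_2$ gives
$$T\mu[-T,T]\ge D(T)\ge T|v(c_1)-v(c_2)|-2\operatorname{osc}(X-EX).$$
By Lemma 5.4, $E\mu[-T,T]$ is bounded away from zero for a large fixed $T$. Since $\int_{-T-1}^{T+1}D(\delta,t)\,dt\ge\delta^2\mu[-T,T]$, the first inequality in (5.4) gives (ii). □

**LEMMA 5.1.** *The following hold uniformly in $0\le c\le\infty$ and in $u,u'$ near $0$.*

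(i) *$|\xi_c(y)|\le C(1+|y|)$. The function $\beta$ is continuous and positive. Both $\beta(c)$ and $\Gamma(c)=E\varepsilon\xi_c(\varepsilon)$ differ from their values at $0$ by $O(c)$.*

(ii) *$\zeta_c$ is odd, $\zeta_c'(0)=1$, and $|\zeta_c'(u)-\zeta_c'(u')|\le C|u-u'|$.*

(iii) *$\chi=\xi_c(\varepsilon+u)-\xi_c(\varepsilon+u')$ satisfies $|\chi|\le C$ and $E(1+|\varepsilon|)|\chi|\le C|u-u'|$.*

(iv) *The curve $c\mapsto\xi_c(\varepsilon)$ is continuous and has finite length in $L^4$.*

**PROOF.** We have $G(c)\asymp c\wedge1$ and $G(c)=2f(0)c+O(c^2)$, which give (i).

For $c>0$, $\zeta_c''(u)=\{f(u+c)-f(u-c)\}/G(c)$ almost everywhere, and this is bounded by (C2). Also $\zeta_0'=f/f(0)$. This gives (ii).

For $c\ge1$, $|\chi|\le C|u-u'|$. For $c<1$, $\chi$ is bounded, has constant sign, and vanishes when $|\varepsilon|>2$. So (iii) follows from (ii).

Finally, $\partial_c\xi_c(y)=\operatorname{sgn}(y)1(|y|>c)/G-\psi_c(y)G'/G^2$. For small $c$ this is $O(1/c)$ on $|y|\le c$ and $O(1)$ elsewhere, so its $L^4$ norm is $O(c^{-3/4})$. For other $c$ the norm is $O\{(1-G)^{1/4}+G'\}$. Both bounds are integrable. □

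**LEMMA 5.2.** *Let $e_i'=\sum_jw_{ij}\{\xi_c(\varepsilon_j+\Delta_{ij})-\xi_c(\varepsilon_j)-\zeta_c(\Delta_{ij})\}$. Then $e_i\prec r$, $e_i'\prec r\lambda^{1/2}$, and*
$$\hat m(x_i)-m(x_i)=e_i+e_i'+O_\prec(r\lambda).$$
*The same expansion holds for $\hat m_i(x_i)$.*

**PROOF.** The first two bounds follow from (A) and Lemma 5.1. Consider the nonincreasing function $H_i(u)=\sum_jw_{ij}\xi_c(\varepsilon_j+\Delta_{ij}-u)$.

The function $\zeta_c(u)-u$ is odd, with derivative $O(|u|)$. Since $K$ is symmetric, it contributes $O(h^3)$ to $\int K(z)\zeta_c\{m(x+hz)-m(x)\}g(x+hz)\,dz$. By (5.1), therefore, $EH_i(0)=b_h(x_i)+O_\prec(hr)$.

For $|u|\le n^\alpha r$, Lemma 5.1 and (A) give
$$H_i(u)-H_i(0)=-u+O\{|u|(h+|u|)\}+O_\prec\{(n^\alpha r/N)^{1/2}+N^{-1}\}.$$
Since $(r/N)^{1/2}\le rN^{-1/4}$, we obtain $H_i(u)=e_i+e_i'-u+O_\prec(n^{2\alpha}r\lambda)$ on this range. Monotonicity now locates the change of sign. Omitting the $i$th term changes $H_i$ by only $O_\prec(N^{-1})$. □

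**LEMMA 5.3.** *Let $V$ be a random function on $\mathscr H\times[0,\infty]$ or on $\mathscr R$, and put $y=|h/h_0-1|$. Suppose that $V\prec r^2\lambda^{1/2}$, and that $V(h,c)-V(h_0,c)\prec n^{-9/10}y+n^{-1}$ for central $h$. Then every minimiser of $S+V$ satisfies*
$$y\prec n^{-1/10},\qquad\beta(c)-\beta_*\prec n^{-1/10}. \tag{5.5}$$
*Any pair satisfying (5.5) has $S(h,c)=n^{-9/10}X(c)+O_\prec(n^{-1})$ and, if it lies in the domain of $V$, $V(h,c)=V(h_0,c)+O_\prec(n^{-1})$. Consequently*
$$\inf(S+V)=\inf_c\{n^{-9/10}X(c)+V(h_0,c)\}+O_\prec(n^{-1}).$$

**PROOF.** By (2.2), $S+V=M+O_\prec(r^2\lambda^{1/2})$, and $M\asymp r^2$. By Lemma 5.1(i), either domain contains a pair $(h_0,c)$ with $\beta(c)-\beta_*=O(n^{-1/5})$. A minimiser is therefore central w.o.p., and has $M(h,c)-M_*(h_0)\prec n^{-9/10}$. This gives the second part of (5.5).

For central $h$, the weights at $h$ and $h_0$ differ by $O(y/N)$, and the biases by $O(h^2y)$. Thus
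$$e_{h,c}-e_{h_0,c}\prec n^{-2/5}y+N^{-1}. \tag{5.6}$$
Apply (B) to $e_{h,c}^2-e_{h_0,c}^2$, and use (2.2) and (5.2). Whenever $\beta(c)-\beta_*\prec n^{-1/10}$, the result is
$$S(h,c)-S(h_0,c)=M_*(h)-M_*(h_0)+O_\prec(n^{-9/10}y+n^{-1}).$$
The same holds for $S+V$. By (2.1), a minimiser has $n^{-4/5}y^2\prec n^{-9/10}y+n^{-1}$, so $y\prec n^{-1/10}$. The remaining assertions follow from the last display and (2.2). □

**LEMMA 5.4.** *Cut $[0,1]$ into cells of length $4h_0$, and let $Z$ be $X-EX$ or $X'$. Then $Z=\sum_kZ_k$, where $Z_k$ is centred, depends only on the errors in cells $k-1,k,k+1$, and is $\prec n^{-1/10}$.*

*Let $Q$ be any law under which the cells are independent, and each has density at most $2$ with respect to its original law. Then $E_Q\operatorname{osc}(Z-E_QZ)\le C$, with $C$ not depending on $Q$.*

**PROOF.** Let $Z_k$ collect the terms with $x_i$ in cell $k$. Its size follows from $e_i\prec n^{-2/5}$ in the first case and from (C) in the second. The Marcinkiewicz–Zygmund inequality, combined with Hölder's inequality or with (C), gives
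$$|Z_k(c)-Z_k(c')|_2\le Cn^{-1/10}|\xi_c(\varepsilon)-\xi_{c'}(\varepsilon)|_4 .$$
Under $Q$ these second moments grow by a factor of at most $8$. There are $O(n^{1/5})$ terms, and they are 2-dependent. Hence $\operatorname{var}_Q\{Z(c)-Z(c')\}\le C|\xi_c(\varepsilon)-\xi_{c'}(\varepsilon)|_4^2$. The paths are continuous, so Lemma 5.1(iv) bounds the expected total variation of $Z-E_QZ$. □

## 6. Proofs for Section 3

When $f$ is tied, $\xi_{c_1}(\varepsilon)\ne\xi_{c_2}(\varepsilon)$ with positive probability. For the two lower bounds we may therefore fix an odd, bounded, Lipschitz $\phi$ with $v(c_1)<v(c_2)$.

**PROOF OF THEOREM 3.1.** By Lemma 6.1, $V=\mathrm{CV}-\|\varepsilon\|^2-S$ equals $-2U+O_\prec(r^2\lambda)$. By (C) and the estimates leading to (5.6), $V$ satisfies the conditions of Lemma 5.3. So $(\hat h,\hat c)$ satisfies (5.5), and
$$n^{9/10}R(\hat h,\hat c)=X(\hat c)-\min X+O_\prec(n^{-1/10}), \tag{6.1}$$
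$$(X-X')(\hat c)=\inf_{c\ge n^{-1/5}}(X-X')(c)+O_\prec(n^{-1/10}). \tag{6.2}$$
The upper bound follows from (5.5), (2.1) and (2.2). The Borel–Cantelli lemma gives its almost sure form.

Now let $f$ be tied. We construct a change of measure that moves $X$ and $X-X'$ in opposite directions. Using the cells of Lemma 5.4, define
$$T_k=\tau_1n^{-1/2}\sum_{j}\gamma(x_j)\phi(\varepsilon_j)+\tau_2n^{-9/10}\sum_{i\ne j}\phi(\varepsilon_i)\ell(\varepsilon_j),\qquad T=\sum_kT_k,$$
where the indices in $T_k$ run over cell $k$. Integration by parts gives $E\xi_c(\varepsilon)\ell(\varepsilon)=1$ for all $c$. Since $\xi_c$, $\phi$ and $\ell$ are odd,
$$E\{X(c)T\}=(\tau_1B_0+\tau_2B_1)v(c),\qquad E\{X'(c)T\}=\tau_2B_2v(c)+\text{const}.$$
Here $B_0\asymp1$ is as in the proof of Theorem 2.2, and
$$B_1=2n^{-1}\sum_{i\sim j}\sum_lw_{li}w_{lj}\le2,\qquad B_2=2n^{-1}\sum_{i\sim j}w_{ij},$$
where $i\sim j$ ranges over ordered pairs of distinct indices in a common cell. The points $x_i\in I$ in the middle halves of the cells show that $B_2\asymp1$. We can therefore choose bounded $\tau_1,\tau_2$ so that $E(XT)=v$ and $E(X'T)=2v+\text{const}$.

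We have $T_k\prec n^{-1/10}$ and $ET_k^2=O(n^{-1/5})$. Let $\bar T_k$ be $T_k1(|T_k|\le n^{-1/20})$ minus its mean. For fixed $t>0$, let $Q$ have density $\prod_k(1+t\bar T_k)$. This density has second moment at most $e^{Ct^2}$, so (6.1) and (6.2) hold under $Q$.

Only three factors of the density affect each $Z_k$ of Lemma 5.4. Thus $E_QZ_k=tE(Z_kT)+O(n^{-3/10+\alpha})$. Summing over $k$ gives, uniformly in $c$,
$$E_QX=EX+tv+o(1),\qquad E_Q(X-X')=EX-tv+\text{const}+o(1).$$

By Lemma 5.4 there is a $C_1$, not depending on $t$, such that $X-E_QX$ and $X'-E_QX'$ both have oscillation at most $C_1$ with $Q$-probability at least $1/2$. Recall that $EX$ is least at $c_1$ and $c_2$. On this event, comparison with $c_2$ in (6.2) gives $t\{v(c_2)-v(\hat c)\}\le2C_1+o(1)$ w.o.p. Hence
$$X(\hat c)-X(c_1)\ge t\{v(c_2)-v(c_1)\}-3C_1-o(1).$$
For a large fixed $t$, (6.1) yields $Q(R\ge n^{-9/10})\ge1/3$. By the Cauchy–Schwarz inequality, $P(R\ge n^{-9/10})\ge e^{-Ct^2}/9$. □

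**PROOF OF THEOREM 3.2.** We put a prior on $m$. We then move $m$ in a direction computed from the data, while holding the data fixed.

Fix $\nu<\nu'<9/2$, and in this proof let $J=\lceil n^{1/(2\nu'+1)}\rceil$. Cut $I$ into $J$ equal cells. Let $\omega_k$ be $J^{1/2}$ times a fixed nonnegative smooth bump, rescaled to lie inside cell $k$. Since $Jh_0\to0$, we have $\langle\omega_k,W_{h_0}\omega_k\rangle\asymp1$. Take
$$m=m_a=m_0+n^{-1/2}\sum_ka_k\omega_k,$$
with independent standard normal $a_k$. W.o.p. $\max|a_k|\le\log n$, and then $\|m_a-m_0\|_{C^\nu}=O(J^{\nu-\nu'}\log n)$, so $m_a\in\mathscr M_\nu$. It suffices to bound the Bayes regret from below.

For a given selector, write $R(a,Y)$ for its regret on data $Y$ when the loss is computed with $m_a$. Define
$$A_k=n^{-1/2}\sum_j\omega_k(x_j)\phi\{Y_j-m_0(x_j)\},\qquad s_k=n^{-\alpha}J^{-1/2}A_k .$$
The vector $s=(s_k)$ depends only on the data. Given $a$, the mean of $A_k$ is $O(|a_k|)$, so $A_k\prec1$ by (A). Hence $\bar s=n^{-1/2}\sum_ks_k\omega_k$ is $\prec n^{-1/2}$.

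Put $V(h,c)=2\langle\bar s,\hat m_{h,c}-m_a\rangle$. Replacing $a$ by $a\pm s$ changes the loss from $S$ to $S\mp V+\|\bar s\|^2$. Whatever pair is selected, therefore,
$$R(a+s,Y)+R(a-s,Y)\ge2\inf S-\inf(S+V)-\inf(S-V). \tag{6.3}$$

Condition on $a$, with $\max|a_k|\le\log n$. By Lemma 5.2, $V\prec n^{-1/2}r$, and $V=2\langle\bar s,e_{h,c}\rangle+O_\prec(n^{-1})$ for central $h$. By (5.6), Lemma 5.3 applies to $\pm V$. Moreover,
$$V(h_0,c)=2\langle\bar s,b_{h_0}\rangle+2n^{-1-\alpha}J^{-1/2}\sum_kA_kF_k(c)+O_\prec(n^{-1}),$$
where $F_k(c)=n^{1/2}\langle\omega_k,W\xi_c(\varepsilon)\rangle$ is centred and $\prec1$.

The products $A_kF_k(c)$ are 2-dependent, so by (A) their sum is within $O_\prec(J^{1/2})$ of its mean. Since $\phi$ is Lipschitz,
$$EA_kF_k(c)=\langle\omega_k,W\omega_k\rangle\big[v(c)+O\{(J/n)^{1/2}\log n\}\big].$$
Consequently $n^{9/10}V(h_0,c)$ equals a term free of $c$, plus $\delta v(c)+O_\prec(n^{-1/10})$. Here $\delta\asymp n^{-1/10-\alpha}J^{1/2}$ tends to zero and is nonrandom given $a$. By Lemma 5.3, the right side of (6.3) is
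$$n^{-9/10}D(\delta)+O_\prec(n^{-1}). \tag{6.4}$$

Let $\pi(a,Y)$ be the joint density, and put $L^\pm=\log\{\pi(a\pm s,Y)/\pi(a,Y)\}$. For fixed $Y$, the map $a\mapsto a\pm s$ is a translation. Hence
$$ER(a,Y)=E\{R(a\pm s,Y)e^{L^\pm}\}.$$
By Lemma 6.2, $L^\pm\ge-1$ w.o.p. Regret is nonnegative, so (6.3), (6.4) and Theorem 2.2(ii) give
$$ER(a,Y)\ge C^{-1}n^{-1/10-3\alpha}J/n-Cn^{-1+\alpha}.$$
Because $\nu'<9/2$, $J$ exceeds $n^{1/10}$ by a power of $n$, and the first term dominates when $\alpha$ is small. Since $J/n\asymp n^{-2\nu'/(2\nu'+1)}$, the theorem follows on taking $\nu'$ close to $\nu$. □

**PROOF OF THEOREM 3.3.** Put $\sigma=(J/n)^{1/2}$, $\delta=n^{2/5}\sigma\le2$, and $d(c,c')=|\xi_c(\varepsilon)-\xi_{c'}(\varepsilon)|_2$. Let $c^*$ minimise $X$. By Lemma 6.3,
$$S(\hat h,\tilde c)\le S(\hat h,c^*)+O_\prec\{n^{-9/10}\delta\,d(\tilde c,c^*)+n^{-1}\}.$$
By (2.2), first $c^*$ and then $\tilde c$ satisfy the second part of (5.5). We already know that $\hat h$ satisfies the first part. With $\Xi=X(\tilde c)-X(c^*)\ge0$, Lemma 5.3 gives
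$$R(\hat h,\tilde c)=n^{-9/10}\Xi+O_\prec(n^{-1}),\qquad\Xi\prec\delta\,d(\tilde c,c^*)+n^{-1/10}.$$

Let $v_l$ and $D_l$ correspond to the $O(\log n)$ functions $\phi_l$ of Lemma 6.4. W.o.p. there is an $l$ such that
$$\Xi\le n^\alpha\delta|v_l(\tilde c)-v_l(c^*)|+n^{-1/10+\alpha}.$$
Evaluating the two perturbed minima at $\tilde c$ and $c^*$, we find
$$D_l(2n^\alpha\delta)\ge2n^\alpha\delta|v_l(\tilde c)-v_l(c^*)|-\Xi\ge\Xi-2n^{-1/10+\alpha}.$$
Thus $\Xi\le\sum_lD_l(2n^\alpha\delta)+2n^{-1/10+\alpha}$ w.o.p. Theorem 2.2(i) gives $E\Xi=O\{n^{4\alpha}(\delta^2+n^{-1/10})\}$. Finally, $n^{-9/10}\delta^2\asymp n^{-1/10-2\nu/(2\nu+1)}$. □

**LEMMA 6.1.** *On $\mathscr R$, $\mathrm{CV}=\|\varepsilon\|^2+S-2U+O_\prec(r^2\lambda)$.*

**PROOF.** Put $\theta_i=\hat m_i(x_i)-m(x_i)$. By Lemma 5.2, $\|\theta\|^2=S+O_\prec(r^2\lambda)$. It remains to compare $\langle\varepsilon,\theta\rangle$ with $U$.

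Let $H_i$ now omit the term $j=i$, and put $p_i=-(EH_i)'(0)=1+O(h+N^{-1})$. Define $\rho=\{NG(c)\}^{-1/2}+r$. On $\mathscr R$ we have $\rho\le C\min(\lambda,n^{1/10}r)$. By (A) and Lemma 5.1(ii), for $u\prec r$,
$$-H_i'(u)=G(c)^{-1}\sum_{j\ne i}w_{ij}1(|\varepsilon_j+\Delta_{ij}-u|\le c)=p_i+O_\prec(\rho). \tag{6.5}$$
Uniformity here follows by bracketing each interval between intervals with lattice endpoints. By (6.5), w.o.p. the $\theta_i$ are Lipschitz in $(h,c)$ with polynomial constants, so the lattice argument applies to them too.

Write $\theta_i=H_i(0)/p_i+q_i$. By (6.5), $q_i\prec r\rho$. The variable $H_i(0)/p_i$ differs from the coefficient of $\varepsilon_i$ in $nU$ by a term of the form required in (C), of size $O_\prec(r\lambda^{1/2})$. This difference contributes $O_\prec(n^{-1/2}r\lambda^{1/2})$, which is $O_\prec(r^2\lambda)$. We are left with $Z=\sum'\varepsilon_iq_i$.

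Let a superscript $(j)$ denote reversal of the sign of $\varepsilon_j$, which preserves the law of the sample. For $j\ne i$ we have $H_i^{(j)}=H_i+w_{ij}k_{ij}$, where
$$k_{ij}(u)=\xi_c(-\varepsilon_j+\Delta_{ij}-u)-\xi_c(\varepsilon_j+\Delta_{ij}-u)\prec1.$$
Thus $H_i(\theta_i^{(j)})-H_i(\theta_i)=-w_{ij}k_{ij}(\theta_i^{(j)})$, and (6.5) gives
$$q_i^{(j)}-q_i=p_i^{-1}w_{ij}\{k_{ij}(\theta_i^{(j)})-k_{ij}(0)\}+O_\prec(w_{ij}\rho).$$
By monotonicity, w.o.p. the term in braces is at most
$$\sum_\pm\{\xi_c(\pm\varepsilon_j+\Delta_{ij}+n^\alpha r)-\xi_c(\pm\varepsilon_j+\Delta_{ij}-n^\alpha r)\}$$
in absolute value. The $w_{ij}$-weighted sum of these bounds is $\prec n^\alpha r$, by (A) and Lemma 5.1(iii). Hence $\sum_j|q_i^{(j)}-q_i|\prec\rho$, and so $\sum_j|Z-Z^{(j)}|\prec n\rho$.

We finish with the exchangeable pair argument of Chatterjee (2007). Since $q_j$ does not involve $\varepsilon_j$, for even $p$ we have
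$$EZ^p=\tfrac12{\sum}'E\big[\varepsilon_jq_j\{Z^{p-1}-(Z^{(j)})^{p-1}\}\big]\le\tfrac{p-1}2E\Big[Z^{p-2}{\sum}'|\varepsilon_jq_j|\,|Z-Z^{(j)}|\Big].$$
The last step uses $|a^{p-1}-b^{p-1}|\le\frac{p-1}2|a-b|(a^{p-2}+b^{p-2})$ and symmetry. Hölder's inequality now gives $Z\prec(nr)^{1/2}\rho$. Therefore $n^{-1}Z\prec n^{-2/5}r^{3/2}\le r^2\lambda$. □

**LEMMA 6.2.** *In the proof of Theorem 3.2, $L^\pm\prec n^{-\alpha/2}$ under the joint law of $(a,Y)$.*

**PROOF.** The density $\pi$ factorises over cells, and $s_k$ depends only on the data in cell $k$. So $L^\pm$ is the sum of the independent terms
$$L_k^\pm=\mp a_ks_k-s_k^2/2+l_k(\pm s_k),\qquad l_k(y)=\sum_j\log\frac{f\{\varepsilon_j-yn^{-1/2}\omega_k(x_j)\}}{f(\varepsilon_j)}.$$

For $|u|\le1$ we have $|\log f(\varepsilon-u)-\log f(\varepsilon)|\le C|u|(1+|\varepsilon|)$. The mean of this difference is $O(u^2)$, because its derivative is $\int\ell(z)\{f(z+u)-f(z)\}\,dz=O(|u|)$. By (A) and a lattice in $y$, it follows that $\sup_{|y|\le y_0}|l_k(y)|\prec y_0$ for $n^{-1}\le y_0\le1$. Hence $L_k^\pm\prec n^{-\alpha}J^{-1/2}$.

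Put $y_1=n^{-\alpha/2}J^{-1/2}$ and $\bar L_k=L_k^+1(|L_k^+|\le y_1)$. Translation of $a_k$ shows that
$$Ee^{L_k^+}=1,\qquad E\{e^{L_k^+}1(|L_k^+|>y_1)\}=P(|L_k^-|>y_1).$$
So $Ee^{\bar L_k}=1+O(n^{-A})$ for every $A$, and Taylor expansion gives $E\bar L_k=O(y_1^2)$. By (A), $\sum_k\bar L_k\prec Jy_1^2+J^{1/2}y_1\le2n^{-\alpha/2}$. This sum equals $L^+$ w.o.p. The argument for $L^-$ is the same. □

**LEMMA 6.3.** *In the notation of the proof of Theorem 3.3, for central $h$,*
$$(\tilde S-S)(h,c)-(\tilde S-S)(h,c')\prec n^{-1/2}\sigma\,d(c,c')+n^{-1}.$$

**PROOF.** By (5.1), the rescaled Gram matrices on the cells are uniformly well conditioned. So the projection $\mathsf P$ has entries $O(\sigma^2)$, vanishing unless $|x_i-x_j|\le C/J$. The same holds for $\mathsf PW$, since $h\le C/J$. Also $\mathsf Pm-m=O(J^{-\nu})=O(\sigma)$ on $I$. By (A), $z=\mathsf PY-m\prec\sigma$ on $I$.

By Lemma 5.2,
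$$\|\hat m-\mathsf PY\|^2-S=\|z\|^2-2\langle b_h+W\xi_c(\varepsilon)+e',z\rangle+O_\prec(n^{-1}).$$
The terms $\|z\|^2$ and $\langle b_h,z\rangle$ are free of $c$. The term $\langle e',z\rangle$ has mean $O(h\sigma^2)=O(n^{-1})$, by Lemma 5.1(iii). By (B), its fluctuation is $\prec J^{-1/2}n^{-1/2}\sigma=n^{-1}$.

Put $\chi=\xi_c-\xi_{c'}$ and $d=d(c,c')$. By (A), $\langle W\chi(\varepsilon),\mathsf Pm-m\rangle\prec n^{-1/2}\sigma d+n^{-1}$. Next,
$$\langle W\chi(\varepsilon),\mathsf P\varepsilon\rangle=n^{-1}\sum_{i,j}(\mathsf PW)_{ij}\varepsilon_i\chi(\varepsilon_j).$$
By (C) and (A), the off-diagonal part is $\prec n^{-1/2}(\sigma d+\sigma^2)$. By (A), the diagonal part is $n^{-1}\operatorname{tr}(\mathsf PW)\{\Gamma(c)-\Gamma(c')\}+O_\prec(n^{-1/2}\sigma^2)$. Here $n^{-1/2}\sigma^2=o(n^{-1})$.

Since $\operatorname{tr}(\mathsf PW)=O(n^{1/5})$, it remains to show that $\hat\Gamma-\Gamma\prec n^{-1/5}$. We have $\tilde\varepsilon_i-\varepsilon_i\prec n^{-2/5}$. Divide the numerator and denominator of $\hat\Gamma$ by the number of design points in $I$. The numerator is then $E\varepsilon\psi_{\bar c}(\varepsilon)+O_\prec\{(\bar c\wedge1)n^{-2/5}\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality and boundedness of $f$, the denominator is $G(\bar c)+O_\prec(n^{-2/5})$. As $G(\bar c)\asymp\bar c\wedge1\ge n^{-1/5}$, Lemma 5.1(i) completes the proof. □

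**LEMMA 6.4.** *There are $O(\log n)$ odd functions $\phi_l$, with $E\phi_l(\varepsilon)^2=1$ and $|\phi_l|\le Cn^{1/10}$, such that uniformly in $c,c'$,*
$$d(c,c')\le C\sum_l|v_l(c)-v_l(c')|+O(n^{-1/10+\alpha}).$$

**PROOF.** Take consecutive quantile intervals $E_l$, $l\in\mathbb Z\setminus\{0\}$, with $P(|\varepsilon|\in E_l)=2^{-|l|-1}$. Let $\phi_l(u)$ be the multiple of $\operatorname{sgn}(u)1(|u|\in E_l)$ with unit norm in $L^2(f)$. Let $\Pi$ project onto the closed span of all the $\phi_l$.

We retain those $l$ with $2^{|l|}\le n^{1/5}$. The others are supported on a set of probability $O(n^{-1/5})$. By Hölder's inequality, $\chi=\xi_c-\xi_{c'}$ has $L^2$ norm $O(n^{-1/10+\alpha})$ on that set. It therefore suffices to prove $|\chi|_2\le C|\Pi\chi|_2$ for $c<c'$.

For $c>0$, write $\chi=A\psi_c-q$, where $A=1/G(c)-1/G(c')\ge0$ and $q=(\psi_{c'}-\psi_c)/G(c')$. Fix a small $c_0>0$, and consider three cases.

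*Case $c\ge c_0$.* On a fixed $E_l\subset(0,c_0)$ we have $\chi(u)=Au$, so $A\le C|\Pi\chi|_2$. The function $q$ is nonnegative and nondecreasing on $(0,\infty)$. On each $E_l$ it is at most its mean over the next interval, which has at least half the probability. Thus $|q|_2\le\sqrt2\,|\Pi q|_2\le C(|\Pi\chi|_2+A)$, and the claim follows.

*Case $c\le c_0$, $c'\ge2c_0$.* Here $\chi$ is positive just to the right of $0$, so $\Pi\chi\ne0$. The claim follows from Lemma 5.1(iv) and compactness.

*Case $c'\le2c_0$.* By continuity we may take $c>0$. Put $y=1-c/c'$. The function $\chi$ is linear on $[0,c]$ and on $[c,c']$, and constant afterwards. By (C2), $\chi(0)=0$, $\chi(c)\asymp y$ and $\chi(c')=O(yc')$. Hence $|\chi|_2\le Cy\sqrt{c'}$. If $c_0$ is small, then $\chi\ge y/C$ on $[c'/10,c'/2]$, and this interval contains some $E_l$ of probability $\asymp c'$. So $|\Pi\chi|_2\ge y\sqrt{c'}/C$. □
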